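\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\bf Some tail comparison inequalities for maximal sums of negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{115mm}
{\bf\small Abstract}.\hskip 2mm {\small
Let $S_k$ be the partial sums of negatively associated random variables, and let $S_k^\ast$ be those of independent variables with the same marginals. Shao's theorem compares $\max_{k\leq n}S_k$ with $\max_{k\leq n}S_k^\ast$ through nondecreasing convex functions. We ask whether their tail probabilities can also be compared. In general no comparison is uniform in $n$: even for centered variables, the first maximum can be at least $1$ almost surely while the second is positive with probability at most $4/\log_2(4n)$. For marginals with log-concave tails, the best comparison constant has exact order $\ln n$. If the marginal distribution functions are log-concave too, an absolute constant suffices, for every curved boundary. The same is true for arbitrary marginals supported in intervals of length $y$, after lowering the boundary of the independent sums by $y$.}
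\end{minipage}
\end{center}

\section{Introduction}
Following Joag-Dev and Proschan \cite{JP}, we call $X_1,\dots,X_n$ negatively associated (NA) when
\[\mathrm{Cov}\{f(X_i,i\in A),g(X_j,j\in B)\}\leq 0\]
for all disjoint $A,B$ and all coordinatewise nondecreasing $f,g$ for which the covariance is defined. An infinite sequence is NA when its finite subfamilies are. The property is preserved under independent unions and under nondecreasing functions of disjoint groups of variables \cite{JP}.

Many bounds for independent sums have NA versions. Matu{\l}a \cite{Mat} proved a maximal inequality of Kolmogorov type; Shao and Su \cite{SS} obtained the law of the iterated logarithm; Christofides and Vaggelatou \cite{CV} compared NA vectors with independent ones in the supermodular order; Zhang \cite{Z} gave maximal inequalities of Fuk--Nagaev, Bernstein and Rio type, with a prefactor $(1-\alpha)^{-1}$ and a loss in the exponent governed by $\alpha\in(0,1)$.

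Zhang's bounds rest on a theorem of Shao \cite{Shao}. In all that follows, $\{X_i\}$ is NA, the variables $X_i^\ast$ are independent, $X_i^\ast$ has the law of $X_i$, and
\[S_k=X_1+\dots+X_k,\qquad S_k^\ast=X_1^\ast+\dots+X_k^\ast .\]
Shao proved that, for every nondecreasing convex $f$,
\begin{equation}\label{shao}
\EE f(S_n)\leq \EE f(S_n^\ast)\qquad\text{and}\qquad
\EE f(\max_{1\leq k\leq n}S_k)\leq \EE f(\max_{1\leq k\leq n}S_k^\ast),
\end{equation}
provided the right-hand sides exist. We ask how large $C_n$ must be in
\begin{equation}\label{question}
\PP(\max_{1\leq k\leq n}S_k\geq x)\leq C_n\,\PP(\max_{1\leq k\leq n}S_k^\ast\geq x).
\end{equation}
Such an inequality transfers every tail bound for the independent maximum, however that bound was proved. Since constants may be added to the $X_i$, it also covers the crossing of an arbitrary boundary $b_1,\dots,b_n$.

The closest earlier result is Kemperman's inequality; see Shorack and Wellner \cite{SW}, Pinelis \cite{Pin} and Bentkus \cite{Ben}. If $\EE f(U)\leq\EE f(V)$ for all nondecreasing convex $f$ and $x\mapsto\PP(V\geq x)$ is log-concave, then $\PP(U\geq x)\leq e\,\PP(V\geq x)$. For marginals with log-concave tails this gives
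\begin{equation}\label{kemp}
\PP(S_n\geq x)\leq e\,\PP(S_n^\ast\geq x).
\end{equation}
It also transfers, with the factor $e$, any log-concave tail function that dominates the tail of the independent maximum. It does not settle (\ref{question}), because the true tail of that maximum need not be log-concave.

We show that maxima behave differently from sums. For marginals with log-concave tails, the best $C_n$ has order $\ln n$ (Propositions \ref{p1} and \ref{p2}). The lower bound comes from a critical branching process encoded in the partial sums. The logarithm disappears if the distribution functions are also log-concave, or if the marginals have uniformly bounded range and the boundary is lowered by that range (Proposition \ref{p3}). In these two cases almost sure upper bounds pass from $S_k^\ast$ to $S_k$, which is false in general (Proposition \ref{p4}). For unrestricted marginals we prove only the lower bound on $C_n$, and its exact order is left open.

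\section{Tail comparison inequalities}
The variables are not assumed to be centered. We consider three conditions.
\begin{itemize}
\item[(H1)] For each $i$, the tail $u\mapsto\PP(X_i\geq u)$ is log-concave on $\mathbb R$.
\item[(H2)] For each $i$, both $\PP(X_i\geq u)$ and $\PP(X_i\leq u)$ are log-concave on $\mathbb R$.
\item[(H3)] Each $X_i$ takes its values in some interval of length $y>0$.
\end{itemize}
Under (H1) or (H2) we put $y=0$. In all three cases $\EE X_i^+<\infty$. Condition (H2) is known as bi-log-concavity \cite{DKW}, and it holds for every log-concave density.

Fix real numbers $b_1,\dots,b_n$, and let $Z_k=S_k-b_k$ and $Z_k^\ast=S_k^\ast-b_k$. For $J\subset\{1,\dots,n\}$ write
\[M_J=\max_{k\in J}Z_k,\qquad M_J^\ast=\max_{k\in J}Z_k^\ast,\]
\[\mu(J)=\PP(M_J\geq0),\qquad G_J(u)=\PP(M_J^\ast\geq u),\]
with $\max\emptyset=-\infty$. Let $G_k=G_{\{k\}}$ and $p=G_{\{1,\dots,n\}}(0)$. Our aim is to bound $\mu(\{1,\dots,n\})$ in terms of $p$.

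Apply (\ref{shao}) to the partial sums $Z_k-L\mathbf 1_{\{k\notin J\}}$, whose increments are NA, and let $L\to\infty$. When $\EE X_i^+<\infty$, dominated convergence gives
\begin{equation}\label{stoploss}
\EE(M_J+\delta)^+\leq\EE(M_J^\ast+\delta)^+\qquad\text{for all }\delta>0 .
\end{equation}

The upper bounds use three lemmas. For $h>0$, call a time $k$ \emph{$h$-light} if
\[G_k(u+h)\leq\tfrac12G_k(u)\qquad\text{for all }u\geq0 .\]
An $h$-light time is $h'$-light for every $h'\geq h$. The first lemma uses a telescoping sum, as in the classical formula for the expected maximum of a random walk \cite{Kac}.

\begin{lemma}\label{l1}
Assume that $\EE X_i^+<\infty$ for all $i$ and that every $k\in J$ is $h$-light. Then
\begin{equation}\label{over}
G_J(4h)\leq\tfrac12G_J(0),
\end{equation}
and, for any $\delta>0$,
\begin{equation}\label{merge0}
\mu(J)\leq\PP(M_J^\ast>-\delta)+\frac{2h}{\delta}\,G_J(0).
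\end{equation}
In particular,
\begin{equation}\label{merge}
\mu(J)\leq3\,G_J(-h).
\end{equation}
\end{lemma}

\begin{proof}
For $k\in J$ let $W_k=(Z_k^\ast-\max_{l\in J,\,l>k}Z_l^\ast)^+$, which equals $+\infty$ for the last element of $J$. It depends only on the increments after time $k$, so it is independent of $Z_k^\ast$. Adding the times of $J$ one by one, from the last to the first, we get
\[(M_J^\ast-u)^+=\sum_{k\in J}\min\{(Z_k^\ast-u)^+,W_k\}.\]
Therefore
\[\Pi(u):=\EE(M_J^\ast-u)^+=\sum_{k\in J}\int_0^\infty\PP(W_k\geq t)\,G_k(u+t)\,dt ,\]
and lightness gives $\Pi(h)\leq\Pi(0)/2$. Since $\Pi(0)-\Pi(h)\leq hG_J(0)$, it follows that $\Pi(0)\leq2hG_J(0)$. Markov's inequality now yields (\ref{over}). By (\ref{stoploss}),
\[\delta\mu(J)\leq\Pi(-\delta)\leq\delta\,\PP(M_J^\ast>-\delta)+\Pi(0).\]
This proves (\ref{merge0}), and the choice $\delta=h$ gives (\ref{merge}).
\end{proof}

Call a nonincreasing function $\phi:\mathbb R\to[0,1]$ \emph{$y$-log-concave} if
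\begin{equation}\label{ylc}
\phi(s)\phi(s')\leq\phi(s+t-y)\,\phi(s'-t)\qquad\text{whenever }0\leq t\leq s'-s .
\end{equation}
Log-concave functions satisfy this with $y=0$. Under (H3), part (i) of the next lemma is due to Keller and Klein \cite[Lemma 1.13]{KK}. We obtain part (ii) by applying their idea of exchanging increments to whole paths.

\begin{lemma}\label{l2}
(i) Under (H1), (H2) or (H3), every $G_k$ is $y$-log-concave.

(ii) Under (H2) or (H3), $s\mapsto1-G_J(-s)$ is $y$-log-concave for every $J$.
\end{lemma}

\begin{proof}
By a theorem of Barlow, Marshall and Proschan \cite{BMP}, a sum of independent variables with log-concave tails has a log-concave tail. (The case of variables unbounded below follows by conditioning each of them to exceed $-L$ and letting $L\to\infty$.) This gives (i) under (H1) and (H2).

Under (H2), each $-X_i^\ast$ has a log-concave tail. Working backwards in time, we can build $-M_J^\ast$ from these variables by adding independent terms, adding constants, and taking the minimum with $0$. Each operation preserves log-concavity of the tail. Hence
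\[1-G_J(-s)=\lim_{\varepsilon\downarrow0}\PP(-M_J^\ast\geq s+\varepsilon)\]
is log-concave.

Now assume (H3), and let $0\leq t\leq s'-s$. Take independent walks $U$ and $V$ with the increment laws of $S^\ast$, started at $s'$ and $s$ respectively. Let $\sigma$ be the first $k\geq0$ with $U_k-V_k\leq t$, and put $\sigma=n$ if there is no such $k\leq n$. The difference $U-V$ moves by at most $y$ in one step, so $U_k-V_k\geq t-y$ for all $k\leq\sigma$.

Let $\tilde U$ and $\tilde V$ start at $s'-t$ and $s+t-y$. They use the increments of $U$ and $V$ respectively up to time $\sigma$, and exchange them afterwards. As $\sigma$ is a stopping time, $\tilde U$ and $\tilde V$ are independent walks with the same increment laws. For $k\leq\sigma$ both $\tilde U_k$ and $\tilde V_k$ are at most $U_k$. For $k>\sigma$,
\[\tilde U_k=V_k+(U_\sigma-V_\sigma-t)\leq V_k,\qquad
\tilde V_k=U_k+(V_\sigma-U_\sigma+t-y)\leq U_k .\]
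Thus $\max(\tilde U_k,\tilde V_k)\leq\max(U_k,V_k)$ at all times. If $U$ and $V$ stay below a boundary, so do $\tilde U$ and $\tilde V$. This proves (\ref{ylc}) for
\[\phi(s)=\PP(s+S_k^\ast<b_k\text{ for all }k\in J)=1-G_J(-s).\]
The same coupling for the variables $-X_i^\ast$ proves it for $G_k(s)=\PP(s-S_k^\ast\leq-b_k)$.
\end{proof}

Different times may be light at very different scales, so a single use of Lemma \ref{l1} is not enough. The next lemma is the main step. It selects blocks of times, each with its own scale, whose crossing probabilities have sum at most $4p$. A time is discarded when the independent walk, started near the boundary at that time, is expected to cross in more than one later block. Put $K=16^5$.

\begin{lemma}\label{l3}
Assume (H1), (H2) or (H3). Let $J_0$ be the set of times that are $h$-light for every $h>4y$. For $k\notin J_0$ there is a smallest $h_k\in\{2^i:i\in\mathbb Z\}$ such that $k$ is $h_k$-light, and $h_k>4y$.

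Moreover, there are a partition $J_0\cup I_1\cup\dots\cup I_m\cup D$ of $\{1,\dots,n\}$ with $0\leq m\leq n$, integer powers of two $r_1>\dots>r_m$, and functions $q_j:\{1,\dots,n\}\to[0,1]$ such that, with $a_j=G_{I_j}(0)$:
\begin{itemize}
\item[(a)] $\sum_jq_j(k)>1$ for $k\in D$, and $q_j(k)>0$ only if $k\notin J_0$ and $h_k\leq r_j/2$;
\item[(b)] $\mu(I_j)\leq48a_j$ for each $j$, and $\sum_ja_j\leq4p$;
\item[(c)] $G_{\{k:\,q_j(k)>v\}}(-r_j)\leq Ka_j/v$ for each $j$ and each $v>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Every time is $h$-light for large $h$. Under (H3) this holds because $Z_k^\ast$ is bounded. Otherwise it follows from $G_k(u+h)G_k(0)\leq G_k(u)G_k(h)$, the case $G_k(0)=0$ being trivial. So $h_k$ exists and exceeds $4y$ for $k\notin J_0$.

Fix such a $k$ and let $t=h_k/2$. Since $k$ is not $t$-light, some $u\geq0$ satisfies $G_k(u+t)>G_k(u)/2$. For $w\leq0$, apply (\ref{ylc}) with $s=w-t+y$ and $s'=u+t$ to get $G_k(w-t+y)\leq2G_k(w)$. As $t-y\geq h_k/4$, four iterations give
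\begin{equation}\label{flat}
G_k(w-h_k)\leq16\,G_k(w)\qquad\text{for all }w\leq0 .
\end{equation}

We select the blocks backwards in time, starting from $T_1=\{1,\dots,n\}\setminus J_0$. If $T_j$ is nonempty, let $r_j=\max_{k\in T_j}h_k$, and let $k_j$ be the first element of $T_j$ that attains this maximum. Set
\[I_j=\{k\in T_j:k\geq k_j\},\qquad T_j'=\{k\in T_j:k<k_j\}.\]
Define
\[q_j(k)=\PP\Big(\max_{l\in I_j}(Z_l^\ast-Z_k^\ast)\geq-4r_j\Big)\quad\text{for }k\in T_j',\]
and $q_j(k)=0$ for other $k$. Then let
\[T_{j+1}=\{k\in T_j':q_1(k)+\dots+q_j(k)\leq1\},\]
and put the elements of $T_j'\setminus T_{j+1}$ into $D$. Stop when $T_{m+1}$ is empty. Every $k\in T_j'$ has $h_k\leq r_j/2$. Hence the $r_j$ decrease strictly, and (a) holds.

We can write $M_{I_j}^\ast=Z_{k_j}^\ast+R$, where $R\geq0$ is independent of $Z_{k_j}^\ast$. Conditioning on $R$ and using (\ref{flat}) at the time $k_j$, we obtain
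\begin{equation}\label{shift}
G_{I_j}(-\ell r_j)\leq16^\ell a_j,\qquad \ell=1,2,\dots
\end{equation}
All times in $I_j$ are $r_j$-light, so (\ref{merge}) and (\ref{shift}) give $\mu(I_j)\leq48a_j$.

To bound $\sum_ja_j$ we use a first-entrance argument, as in capacity estimates for hitting probabilities \cite{BPP}. Let $B_j$ be the event that $0\leq Z_k^\ast\leq4r_j$ for some $k\in I_j$. By (\ref{over}),
\[\PP(B_j)\geq G_{I_j}(0)-G_{I_j}(4r_j)\geq a_j/2 .\]
Let $\tau$ be the first time $k$ that lies in some $I_j$ and satisfies $0\leq Z_k^\ast\leq4r_j$, with $\tau=\infty$ if there is none. Then $\PP(\tau<\infty)\leq p$.

Condition on $\tau=k$, where $k\in I_i$. No $B_j$ with $j>i$ occurs, since those blocks precede $k$. For $j<i$ we have $k\in T_j'$ and $Z_k^\ast\leq4r_i\leq4r_j$, so $B_j$ has conditional probability at most $q_j(k)$. Also $\sum_{j<i}q_j(k)\leq1$, because $k\in T_i$. The conditional mean number of events $B_j$ that occur is therefore at most $2$. Hence $\sum_j\PP(B_j)\leq2p$, which completes (b).

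Finally let $J=\{k:q_j(k)>v\}$, and stop at the first $k\in J$ with $Z_k^\ast\geq-r_j$. Given that this time exists, the event $M_{I_j}^\ast\geq-5r_j$ has conditional probability at least $v$. By (\ref{shift}),
\[vG_J(-r_j)\leq G_{I_j}(-5r_j)\leq Ka_j,\]
which is (c).
\end{proof}

\subsection{A logarithmic lower bound}
We first show that the constant in (\ref{question}) must grow with $n$.

\begin{proposition}\label{p1}
For every $n\geq2$ there are bounded NA random variables $X_1,\dots,X_n$ such that
\begin{equation}\label{lower}
\PP(\max_{1\leq k\leq n}S_k\geq1)=1\qquad\text{and}\qquad
\PP(\max_{1\leq k\leq n}S_k^\ast>0)\leq\frac{4}{\log_2(4n)} .
\end{equation}
They can be chosen to satisfy (H1). Alternatively, they can be chosen centered.
\end{proposition}

\begin{remark}
Dilating the level or weakening the probability does not help. If $c>0$ and $\psi(u)\to0$ as $u\to0$, then
\[\PP(\max_{1\leq k\leq n}S_k\geq x)\leq\psi\Big(\PP(\max_{1\leq k\leq n}S_k^\ast\geq cx)\Big)\]
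fails at $x=1$ for some $n$ and some centered NA sequence. This includes $\psi(u)=(1-\alpha)^{-1}u^\alpha$, the loss applied in \cite{Z} to the bounds of Bernstein and Rio.
\end{remark}

\begin{proof}
Let $d\geq1$ be the largest integer with $2^{d+1}-2\leq n$, so that $d+4>\log_2(4n)$. Put $N=2^d$. It is enough to construct $2N-2$ variables and then append zeros.

Halving $\{1,\dots,N\}$ repeatedly produces $2N-2$ proper dyadic intervals $\Delta$, which come in sibling pairs. Give the two intervals of each pair the variables $V$ and $-V$, where $V$ is uniform on $[-1,1]$ and different pairs are independent. The resulting family $\{V_\Delta\}$ is NA, being an independent union of NA pairs.

For $L>8N$ set $\beta_0=0$ and
\[\beta_j=1+\sum_{\Delta:\,\max\Delta<j}L^{\max\Delta}\leq2NL^{j-1},\qquad1\leq j\leq N .\]
Define
\[X_\Delta=\begin{cases}
L^{\max\Delta}\min(V_\Delta,0)&\text{if }|\Delta|>1,\\
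L^{j}\min(V_\Delta,0)+\beta_j-\beta_{j-1}&\text{if }\Delta=\{j\}.
\end{cases}\]
These variables are bounded and NA. They satisfy (H1), because the tail of $\min(V,0)$ equals $\min\{1,(1-u)/2\}$ for $u\leq0$ and vanishes for $u>0$.

List the intervals by increasing left endpoint, breaking ties by decreasing length. The partial sum that ends with $X_{\{j\}}$ is
\[\Sigma_j=\beta_j+\sum_{\Delta:\,\min\Delta\leq j}L^{\max\Delta}\min(V_\Delta,0).\]
In each sibling pair, at least one $V_\Delta$ is nonnegative. Following such intervals down to a singleton, we find $j$ with $V_\Delta\geq0$ for all $\Delta\ni j$. Only intervals with $\max\Delta<j$ then contribute to the last sum, and so $\Sigma_j\geq1$. This is the first part of (\ref{lower}).

Build the $X_\Delta^\ast$ in the same way from independent uniform variables $V_\Delta^\ast$. Since $X_\Delta^\ast\leq0$ when $|\Delta|>1$, a positive partial sum forces $\Sigma_j^\ast>0$ for some $j$. In turn, this forces
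\[V_\Delta^\ast>-\beta_j/L^j\geq-2N/L\qquad\text{for all }\Delta\ni j .\]
As $L\to\infty$, the probability that some $j$ has $V_\Delta^\ast>-2N/L$ for all $\Delta\ni j$ decreases to
\[\rho_d=\PP(\text{some $j$ has }V_\Delta^\ast\geq0\text{ for all }\Delta\ni j).\]
This is the probability that a critical branching process with binomial$(2,\frac12)$ offspring survives for $d$ generations, and the classical estimate applies. Indeed, $\rho_0=1$ and $\rho_{i+1}=\rho_i(1-\rho_i/4)$, so $1/\rho_{i+1}>1/\rho_i+1/4$ and $\rho_d<4/(d+4)$. For large $L$, the second part of (\ref{lower}) therefore holds with strict inequality.

For the centered version, note that
\[\EE X_\Delta\leq L^{\max\Delta}\Big(-\frac14+\frac{2N}{L}\Big)<0 .\]
Add $\varepsilon^{-1}|\EE X_\Delta|\,\eta_\Delta$ to $X_\Delta$, where the $\eta_\Delta$ are Bernoulli$(\varepsilon)$ variables, independent of each other and of all the rest. The new family is bounded, centered and NA, and its partial sums are no smaller. In the independent version, the probability of a positive partial sum grows by at most $2N\varepsilon$. Thus (\ref{lower}) still holds for small $\varepsilon$.
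\end{proof}

\subsection{A Kemperman type inequality for maxima}
For log-concave tails, the preceding example has the worst possible order.

\begin{proposition}\label{p2}
There is an absolute constant $C$ such that, under (H1), for any $n\geq1$ and any real $b_1,\dots,b_n$,
\begin{equation}\label{logn}
\PP\Big(\max_{1\leq k\leq n}(S_k-b_k)\geq0\Big)\leq C\ln(2n)\,\PP\Big(\max_{1\leq k\leq n}(S_k^\ast-b_k)\geq0\Big).
\end{equation}
In particular, the least $C_n$ for which (\ref{question}) holds for all $x$ and all NA sequences satisfying (H1) obeys
\begin{equation}\label{order}
\tfrac14\log_2(4n)\leq C_n\leq C\ln(2n),\qquad n\geq2 .
\end{equation}
\end{proposition}

\begin{remark}
In the same class, the constant for $S_n$ alone is at most $e$, by (\ref{kemp}). The logarithm is thus caused by the maximum. The proof gives $\ln(2m)$ in place of $\ln(2n)$ when $m\geq1$, and $m$ is at most the number of distinct scales $h_k$. We have not tried to optimize the absolute constants.
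\end{remark}

\begin{proof}
Use the partition of Lemma \ref{l3}, with $y=0$. Letting $h\to0$ and then $\delta\to0$ in (\ref{merge0}) gives $\mu(J_0)\leq p$. Part (b) gives $\sum_j\mu(I_j)\leq192p$.

It remains to treat $D$, which we may suppose nonempty, so that $m\geq1$. Let $\theta$ be the first $k\in D$ with $Z_k\geq0$. Put $Q_j=q_j(\theta)$, and $Q_j=0$ if there is no such $k$. By (a), the times in $\{q_j>v\}$ are $r_j$-light. Hence (\ref{merge}) and (c) give
\[\PP(Q_j>v)\leq\mu(\{q_j>v\})\leq\frac{3Ka_j}{v},\qquad v>0 .\]
We add these weak-type bounds by the truncation argument of Stein and Weiss \cite{StW}. On $\{M_D\geq0\}$ we have $\sum_jQ_j>1$, and therefore $\sum_j(Q_j-\frac1{2m})^+>\frac12$. Since $Q_j\leq1$,
\[\mu(D)\leq2\sum_{j=1}^m\int_{1/(2m)}^1\frac{3Ka_j}{v}\,dv\leq24K\ln(2m)\,p .\]
Adding the three estimates proves (\ref{logn}). Together with Proposition \ref{p1}, this gives (\ref{order}).
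\end{proof}

\subsection{Bounds that do not depend on $n$}
The marginals in Proposition \ref{p1} have atoms and widely different ranges. Under either (H2) or (H3), we can remove the logarithm.

\begin{proposition}\label{p3}
There is an absolute constant $C$ with the following properties, for any $n\geq1$ and any real $b_1,\dots,b_n$. Write $M=\max_{1\leq k\leq n}(S_k-b_k)$ and $M^\ast=\max_{1\leq k\leq n}(S_k^\ast-b_k)$. Under (H2),
\begin{equation}\label{bilc}
\PP(M\geq0)\leq C\,\PP(M^\ast\geq0).
\end{equation}
Under (H3), for any $\delta>0$,
\begin{equation}\label{bdd}
\PP(M\geq0)\leq\PP(M^\ast>-\delta)+\Big(C+\frac{8y}{\delta}\Big)\PP(M^\ast\geq0).
\end{equation}
In particular, under (H3),
\begin{equation}\label{bdd2}
\PP(M\geq0)\leq(C+9)\,\PP(M^\ast>-y).
\end{equation}
\end{proposition}

\begin{remark}
We note three consequences.
\begin{itemize}
\item[1.] For NA variables with values in $\{0,1\}$, we may round each $b_k$ up to an integer. Then (\ref{bdd2}) reads $\PP(M\geq0)\leq(C+9)\PP(M^\ast\geq0)$, with no change of boundary.
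\item[2.] For arbitrary marginals there is a comparison of Fuk--Nagaev type. Let $y>0$, let $Y_i=\max\{-y,\min\{X_i,y\}\}$, and define $Y_i^\ast$ likewise. The $Y_i$ are NA, and $X_i\leq Y_i$ unless $X_i>y$. Applying (\ref{bdd}) with range $2y$ and $\delta=y$ gives
\[\PP(M\geq0)\leq(C+17)\,\PP\Big(\max_{k\leq n}\Big(\sum_{i=1}^kY_i^\ast-b_k\Big)>-y\Big)+\PP(\max_{i\leq n}X_i>y).\]
\item[3.] The proofs use the $X_i$ only through (\ref{stoploss}). So the $X_i^\ast$ may be replaced by independent $Y_i$ with $\EE f(X_i)\leq\EE f(Y_i)$ for all nondecreasing convex $f$, and the conditions imposed on the $Y_i$ alone. For instance, if $0\leq X_i\leq1$, the probability of reaching any integer boundary is at most $C+9$ times that for independent Bernoulli variables with the same means. This can be compared with the fixed-time bound of Bentkus \cite[Theorem 1.2]{Ben}.
\end{itemize}
\end{remark}

\begin{proof}
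We may assume $p\leq1/(16K)$, since otherwise any $C\geq16K$ will do. Use the partition of Lemma \ref{l3}. Letting $h\downarrow4y$ in (\ref{merge0}), we get
\[\mu(J_0)\leq\PP(M^\ast>-\delta)+\frac{8y}{\delta}\,p .\]
Under (H2), letting $\delta\to0$ gives $\mu(J_0)\leq p$. As before, $\sum_j\mu(I_j)\leq192p$. It therefore suffices to bound $\mu(D)$ by an absolute multiple of $p$.

We first improve (\ref{merge}) for times that are light at a smaller scale. Suppose that all times in $J$ are $h$-light, that $h\geq y$ and $r\geq2h$, and that $G_J(-r)\leq\frac12$. We claim that
\begin{equation}\label{gain}
\mu(J)\leq96\,\frac hr\,G_J(-r).
\end{equation}
The function $\Lambda(s)=-\ln(1-G_J(-s))$ is nonnegative, nondecreasing and finite for $s\leq r$. By Lemma \ref{l2}(ii), we may apply (\ref{ylc}) with $s=-4h$, $t=6h$ and any $s'\in[2h,r]$. Using $2h-y\geq h$ and then (\ref{over}), we obtain
\begin{align*}
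\Lambda(s')-\Lambda(s'-6h)&\geq\Lambda(h)-\Lambda(-4h)\\
&\geq G_J(-h)-G_J(4h)\geq\tfrac12G_J(-h).
\end{align*}
Sum this over those $s'\in\{r,r-6h,r-12h,\dots\}$ that are at least $2h$. Their number is $\lfloor(r/h+4)/6\rfloor\geq r/(8h)$. Hence
\[\frac{r}{16h}\,G_J(-h)\leq\Lambda(r)\leq2G_J(-r),\]
and (\ref{gain}) follows from (\ref{merge}).

For $1\leq j\leq m$ and integers $d\geq1$, set
\[v_{j,d}=\frac1{4d^2}+2Ka_j,\qquad
J_{j,d}=\{k\in D:\ h_k=2^{-d}r_j,\ q_j(k)>v_{j,d}\}.\]
These sets cover $D$. To see this, fix $k\in D$. By (a), each $j$ with $q_j(k)>0$ has $h_k=2^{-d}r_j$ for some $d\geq1$, and different $j$ give different $d$. If $k$ belonged to no $J_{j,d}$, then
\[\sum_jq_j(k)\leq\sum_{d\geq1}\frac1{4d^2}+2K\sum_ja_j\leq\frac{\pi^2}{24}+8Kp<1,\]
which contradicts (a).

By (c),
\[G_{J_{j,d}}(-r_j)\leq\frac{Ka_j}{v_{j,d}}\leq\min\Big\{\frac12,\,4Kd^2a_j\Big\}.\]
So (\ref{gain}) applies to each nonempty $J_{j,d}$, with $h=2^{-d}r_j$ and $r=r_j$. Since $\sum_{d\geq1}d^22^{-d}=6$,
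\[\mu(D)\leq\sum_{j=1}^m\sum_{d\geq1}96\cdot2^{-d}\cdot4Kd^2a_j=2304K\sum_{j=1}^ma_j\leq9216Kp .\]
This proves (\ref{bilc}) and (\ref{bdd}). Taking $\delta=y$ gives (\ref{bdd2}).
\end{proof}

\subsection{Almost sure upper bounds}
For infinite sequences, the difference between the preceding cases shows in the almost sure behavior of the sums.

\begin{proposition}\label{p4}
(i) Let $\{X_i,i\geq1\}$ be NA and satisfy (H2), or (H3) with a single $y$. Then, for any real sequence $\{b_k\}$,
\[\limsup_{k\to\infty}(S_k^\ast-b_k)\leq0\ \text{ a.s.}\quad\Longrightarrow\quad\limsup_{k\to\infty}(S_k-b_k)\leq0\ \text{ a.s.}\]

(ii) There is a centered NA sequence, each term of which is bounded, such that
\[\lim_{k\to\infty}S_k^\ast=-\infty\quad\text{and}\quad\limsup_{k\to\infty}S_k=+\infty\qquad\text{a.s.}\]
\end{proposition}

\begin{remark}
Part (i) requires neither stationarity nor covariance conditions, and $\{b_k\}$ need not be monotone. Under (H2) or (H3), it transfers any upper class criterion for the independent sums to the NA sums, up to an additive $o(1)$ in the boundary.
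\end{remark}

\begin{proof}
(i) Fix $\delta>0$ and $N\leq n$. Apply Proposition \ref{p3} to the boundary that equals $L$ for $k<N$ and $b_k+2\delta$ for $N\leq k\leq n$. Letting $L\to\infty$ and then $n\to\infty$, we obtain
\[\PP(\exists k\geq N:S_k\geq b_k+2\delta)\leq\Big(1+C+\frac{8y}\delta\Big)\PP(\exists k\geq N:S_k^\ast>b_k+\delta).\]
The right-hand side tends to $0$ as $N\to\infty$. Since $\delta$ is arbitrary, (i) follows.

(ii) We concatenate independent blocks. For the $m$-th block, take a centered sequence from Proposition \ref{p1} long enough that the second probability in (\ref{lower}) is at most $2^{-m}$. Let $L_m$ be $m$ plus the sum of the supremum norms of all variables in the earlier blocks. Multiply the sequence by $2L_m$, and subtract $L_m$ from its first term.

Almost surely, $S_k\geq m$ for some $k$ in the $m$-th block. With probability at least $1-2^{-m}$, we have $S_k^\ast\leq-m$ throughout that block. Hence $\limsup S_k=+\infty$, and $S_k^\ast\to-\infty$ by the Borel--Cantelli lemma.

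All the means are nonpositive. To center the sequence, add $2^i|\EE X_i|\,\eta_i$ to $X_i$, where the $\eta_i$ are Bernoulli$(2^{-i})$ variables, independent of each other and of all the rest. Do the same for the $X_i^\ast$. The new sequence is NA, and each term is bounded. Almost surely only finitely many of the added terms are nonzero, so both conclusions still hold.
\end{proof}

\end{document}
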